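# Maximin tests for sparse linear regression models with fixed Gaussian design matrix: a staircase of detection rates

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the global test of $p$ regression coefficients, at most $s$ of them nonzero, when the error variance is unknown and both level and power must hold for the design matrix at hand. The design is a realization of a standard Gaussian matrix. With $m$ residual degrees of freedom under the null hypothesis, we assume $\sqrt p\ll s\ll m\ll p$ with polynomial gaps. For normal errors, we obtain the exact asymptotic maximin power whenever $s$ is separated by logarithmic factors from the thresholds $s_k=(m^{2k}/p)^{1/(2k-1)}$. Between $s_{k-1}$ and $s_k$, the smallest detectable signal to noise ratio is of order $s(p/s^2)^{1/(2k)}$. The rate therefore has infinitely many polynomial jumps, whereas the random design rate is $\sqrt p$ throughout. The optimal statistic is a sum of Hermite polynomials of degree $2k$. It keeps its asymptotic level and power guarantee for iid errors with finite variance. The least favourable prior depends on the design and is generated by a weighted random walk.

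**Keywords** Fixed design matrix · Hermite polynomial · High-dimensional test · Maximin power · Phase transition

**Mathematics Subject Classification** 62H15 · 62J05 · 62C20

## 1 Introduction

Let the response $\mathbf y\in\mathbb R^n$ follow the linear model
$$\mathbf y=\mathbf X_a\boldsymbol\beta_a+\mathbf X_b\boldsymbol\beta_b+\boldsymbol\epsilon. \tag{1}$$
The $n\times q$ matrix $\mathbf X_a$ holds nuisance predictors, the $n\times p$ matrix $\mathbf X_b$ holds the predictors under examination, and the errors have unknown variance $\phi^{-1}$. The hypotheses are
$$\mathcal H_0:\boldsymbol\beta_b=0\quad\text{against}\quad\mathcal H_1:\boldsymbol\beta_b\ne0. \tag{2}$$
Put $m=n-q$, and let $\tilde{\mathbf P}_a$ project onto the orthogonal complement of the columns of $\mathbf X_a$. The signal to noise ratio is $\mathrm{SNR}=\phi\|\tilde{\mathbf P}_a\mathbf X_b\boldsymbol\beta_b\|^2$.

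If $[\mathbf X_a;\mathbf X_b]$ has rank $n$, no degrees of freedom remain for the $F$-test, and it is usually replaced by a quadratic statistic (Goeman et al., 2006; Zhong and Chen, 2011). Wang and Xu (2021) proved that, for such a fixed design and normal errors, no test has guaranteed power above its level, however large the SNR. They stressed the contrast with random design and turned to a test with good average power. Their theorem leaves a quantitative question. If at most $s$ coefficients are nonzero, what power can be guaranteed for the design at hand, and how much is lost compared with averaging over designs?

For standard Gaussian random design, the smallest detectable SNR is of order $s\log(1+\sqrt p/s)$ as long as $s\log(ep/s)/m$ is small; see Carpentier et al. (2022), who built on Ingster et al. (2010). This rate is $\sqrt p$ for all such $s>\sqrt p$.

Less is known for fixed design. Arias-Castro et al. (2011) treated known variance. With unknown variance, a scan over subsets (Baraud et al., 2003) detects an SNR of order $s\log p$ when this is small compared with $m$. Verzelen (2012) showed that the worst fixed design and Gaussian random design have matching rates for $s\le p^{1/3}$. For the identity design with unknown variance, Carpentier and Verzelen (2019) found the rate $s^{1/2}p^{1/4}$ for $\sqrt p<s\ll p$. For a typical fixed design with $\sqrt p\ll s\ll m\ll p$, these results leave the whole range from $\sqrt p$ to $s\log p$ open.

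In this paper, $\mathbf X_b$ is drawn once with iid standard normal entries and then held fixed. Define $s_0=0$ and
$$s_k=\Big(\frac{m^{2k}}{p}\Big)^{1/(2k-1)},\qquad M_k=s\Big(\frac{(2k)!\,p}{s^2}\Big)^{1/(2k)},\qquad k\ge1. \tag{3}$$
For $p>m$, the thresholds $s_k$ increase to $m$. Suppose the errors are normal, the gaps in $\sqrt p\ll s\ll m\ll p$ are polynomial, and $s$ lies between $s_{k-1}$ and $s_k$ with logarithmic margins. We prove that the maximin power at level $\alpha$ against $\mathrm{SNR}\ge cM_k$ converges in probability to
$$\Phi\big(\Phi^{-1}(\alpha)+c^k\big),$$
where $\Phi$ is the standard normal distribution function. Since $M_1=\sqrt{2p}$, fixed and random design have the same rate on the first step, which ends near $s=m^2/p$. Near this and every later threshold in the range, the fixed design rate jumps by a power of $m$.

The result has two parts. First, we give an explicit test, computed from the marginal scores, which attains this power simultaneously against all sparse alternatives. Second, we construct a matching prior. This prior has to depend on the design, since any other prior yields only the random design bound. We do not determine the power within logarithmic factors of the thresholds.

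Section 2 gives the bound that applies to all tests. Section 3 introduces the test and establishes its level, power and optimality. Section 4 evaluates the rates in an example, and Section 5 concludes. All proofs are in the Appendix.

## 2 Limits of guaranteed power

We work under the following two assumptions.

**Assumption 1** *The matrix $\mathbf X_a$ is deterministic with rank $q<n$. The variables $\sqrt\phi\,\epsilon_i$ are iid with a fixed distribution of mean $0$ and variance $1$. The entries of $\mathbf X_b$ are iid $\mathcal N(0,1)$, independent of $\boldsymbol\epsilon$.*

**Assumption 2** *We have $m\to\infty$ and, for a fixed $\delta>0$, $p\ge m^{1+\delta}$ and $p^{1/2+\delta}\le s\le m^{1-\delta}$.*

Write $\tilde{\mathbf P}_a=\tilde{\mathbf U}_a\tilde{\mathbf U}_a^\top$, where $\tilde{\mathbf U}_a$ has $m$ orthonormal columns. Put
$$\mathbf X=\tilde{\mathbf U}_a^\top\mathbf X_b=(\mathbf x_1,\dots,\mathbf x_p),\qquad \mathbf y^*=\tilde{\mathbf U}_a^\top\mathbf y,\qquad \mathbf v=\mathbf y^*/\|\mathbf y^*\|,$$
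with $\mathbf v$ an arbitrary fixed unit vector if $\mathbf y^*=0$. Then $\mathbf X$ is an $m\times p$ standard Gaussian matrix.

For $\boldsymbol\theta=(\boldsymbol\beta_a,\boldsymbol\beta_b,\phi)$, the symbols $\Pr_{\boldsymbol\theta}$ and $\mathrm E_{\boldsymbol\theta}$ refer to the errors only, with the design held fixed. Convergence in probability in our theorems refers to the draw of the design. Let $\Theta(s,M)$ be the set of $\boldsymbol\theta$ with $\|\boldsymbol\beta_b\|_0\le s$ and $\mathrm{SNR}\ge M$. For normal errors and fixed $\alpha\in(0,1)$, the maximin power is
$$\Pi(s,M)=\sup_\varphi\ \inf_{\boldsymbol\theta\in\Theta(s,M)}\mathrm E_{\boldsymbol\theta}\,\varphi(\mathbf y),$$
where $\varphi$ ranges over all tests of level $\alpha$ for the given design. For $s\ge m$, Theorem 1 of Wang and Xu (2021) gives $\Pi(s,M)=\alpha$ for every $M$.

The first threshold $s_1=m^2/p$ can already be seen in existing tests. The tests of Goeman et al. (2006) and Wang and Xu (2021) reject for large values of, respectively,
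$$Q_1=\mathbf v^\top\mathbf X\mathbf X^\top\mathbf v,\qquad Q_2=\{\mathbf v^\top(\mathbf X\mathbf X^\top)^{-1}\mathbf v\}^{-1}.$$

**Proposition 1** *Suppose Assumptions 1 and 2 hold, the errors are normal and $s/s_1\to\infty$. Use the exact level $\alpha$ critical values for $Q_1$ and $Q_2$. With probability tending to one, there is an $s$-sparse direction of $\boldsymbol\beta_b$ along which the power of both tests tends to $0$ as $\mathrm{SNR}\to\infty$.*

The next theorem applies to every test and every step.

**Theorem 1** *Suppose Assumptions 1 and 2 hold and the errors are normal. Fix an integer $k\ge1$ and $c>0$, and suppose*
$$s_{k-1}\log^3m\le s\le s_k/\log^2m. \tag{4}$$
*Then $\Pi(s,cM_k)\le\Phi(\Phi^{-1}(\alpha)+c^k)+o_P(1)$.*

The prior behind Theorem 1 moves a unit vector along the sphere while reading the columns of $\mathbf X$ one at a time. A column is used with probability about $s/p$, in which case the vector takes a small step along it. Otherwise the vector stays where it is and the path is reweighted. The weight cancels the spherical harmonics of degree below $2k$ that a step would have created. The final position is, up to a negligible error, a sparse combination of columns.

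Two earlier ideas suggested this construction: the Gaussian-preserving walk of Liu et al. (2022), and moment matching along a hidden direction as in Diakonikolas et al. (2017).

## 3 A Hermite test

### 3.1 Test statistic

Let $H_d$ be the monic Hermite polynomials, so that $H_2(x)=x^2-1$ and $H_4(x)=x^4-6x^2+3$. We propose
$$T_k=\frac1{\sqrt{(2k)!\,p}}\sum_{j=1}^pH_{2k}(\mathbf x_j^\top\mathbf v).$$
The statistic $T_1$ is equivalent to $Q_1$. The statistic $T_2$ is analogous to the fourth moment statistic of Carpentier and Verzelen (2019), and $M_2$ has the order of their rate.

A heuristic calculation explains (3). Let $\mathbf u$ be the direction of $\mathbf X\boldsymbol\beta_b$. For $\mathrm{SNR}\ll m$, the signal shifts the sum in $T_k$ by about $(\mathrm{SNR}/m)^k\sum_jH_{2k}(\mathbf x_j^\top\mathbf u)$. The columns in the support contribute at least about $m^k/s^{k-1}$ to the last sum, which leads to $M_k$. The other columns contribute $O_P(\sqrt p)$ for a given $\boldsymbol\beta_b$. For the worst sparse $\boldsymbol\beta_b$, however, they contribute about $-\sqrt{ps}$, up to logarithms. The two contributions balance at $s=s_k$.

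### 3.2 Critical value

**Theorem 2** *Suppose Assumptions 1 and 2 hold, and fix $k\ge1$. Under $\mathcal H_0$, $\Pr_{\boldsymbol\theta}(T_k\le x)\to\Phi(x)$ in probability for every $x\in\mathbb R$.*

Thus rejecting for $T_k>\Phi^{-1}(1-\alpha)$ has asymptotic level $\alpha$ given the design. This needs neither symmetry nor higher moments of the errors, and $q/n$ need not be small.

For normal errors, $\mathbf v$ is uniform on the sphere under $\mathcal H_0$. Let $\hat c_\alpha$ be the corresponding $(1-\alpha)$-quantile of $T_k$ given the design. The test $T_k>\hat c_\alpha$ then has level $\alpha$ in finite samples.

### 3.3 Power analysis

**Theorem 3** *Suppose Assumptions 1 and 2 hold. Fix $k\ge1$, $c>0$ and $x\in\mathbb R$, and suppose $s\le s_k/\log^2m$. Then*
$$\inf_{\boldsymbol\theta\in\Theta(s,cM_k)}\Pr\nolimits_{\boldsymbol\theta}(T_k>x)\ge\Phi(c^k-x)-o_P(1).$$

The infimum is taken after the design is drawn, and it includes arbitrarily large SNR. Combining the three theorems gives the main result.

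**Theorem 4** *Suppose Assumptions 1 and 2 hold, the errors are normal, and (4) holds for a fixed $k\ge1$. Then, for every $c>0$,*
$$\Pi(s,cM_k)\xrightarrow{P}\Phi\big(\Phi^{-1}(\alpha)+c^k\big),$$
*and the test $T_k>\hat c_\alpha$ is asymptotically maximin.*

Fix a target power $\alpha_1\in(\alpha,1)$, and let $M^*=\inf\{M:\Pi(s,M)\ge\alpha_1\}$.

**Corollary 1** *Under the conditions of Theorem 4,*
$$M^*/M_k\xrightarrow{P}\{\Phi^{-1}(\alpha_1)-\Phi^{-1}(\alpha)\}^{1/k}.$$
*In particular, suppose Assumption 1 holds with normal errors, $p=m^{\kappa_p+o(1)}$ and $s=m^{\kappa_s+o(1)}$, where $1<\kappa_p<2\kappa_s<2$. If $(\kappa_p-\kappa_s)/(2-2\kappa_s)$ is not an integer, then*
$$\frac{\log M^*}{\log m}\xrightarrow{P}\kappa_s-\frac{2\kappa_s-\kappa_p}{2k},\qquad k=\Big\lceil\frac{\kappa_p-\kappa_s}{2-2\kappa_s}\Big\rceil. \tag{5}$$

For each $\kappa_p\in(1,2)$, the limit in (5) has infinitely many discontinuities in $\kappa_s$. They accumulate at $\kappa_s=1$, where the impossibility theorem of Wang and Xu (2021) takes over.

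*Remark 1* Knowledge of $s$ is not needed for the rate. Take an integer $K$ with $2K-1>1/\delta$, and reject if $\max_{k\le K}T_k>\Phi^{-1}(1-\alpha/K)$. By Theorems 2 and 3, this test has asymptotic level at most $\alpha$ and attains the order $M_k$ whenever Assumptions 1 and 2 and (4) hold.

## 4 Numerical illustration

The table evaluates (5) on the first four steps for $p=m^{1.2}$. The entries are limiting exponents, not simulation results.

| Range of $\kappa_s$ | Optimal degree $2k$ | Fixed design exponent | Random design exponent |
|---|---|---|---|
| 0.600 to 0.800 | 2 | 0.600 | 0.600 |
| 0.800 to 0.933 | 4 | 0.700 to 0.767 | 0.600 |
| 0.933 to 0.960 | 6 | 0.822 to 0.840 | 0.600 |
| 0.960 to 0.971 | 8 | 0.870 to 0.879 | 0.600 |

Near $s=m^{0.8}$, multiplying the sparsity by $\log^5m$ multiplies the required SNR by $m^{0.1+o(1)}$.

## 5 Conclusions

For a typical Gaussian design with normal errors and $\sqrt p\ll s\ll m\ll p$ in the sense of Assumption 2, we have found the maximin power and an optimal test away from the thresholds $s_k$. Beyond the first threshold, random design theory understates the SNR needed for guaranteed power by a polynomial factor.

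The behaviour within logarithmic factors of $s_k$ remains open, as do non-Gaussian and correlated designs. Theorem 1 cannot hold for every design. If replicated runs reduce the rank of $\mathbf X$ to $m/2$, the $F$-test detects an SNR of order $\sqrt m$ for every $s$.

## Appendix

Throughout, $\ell=\log m$, $M=cM_k$ and $m$ is large. Constants $C$ depend only on $\delta,k,c$ and their subscripts. A sequence is *polynomially small* if it is $O(m^{-\kappa})$ for some $\kappa>0$. By Assumption 2, $p\le m^2$ and $M\ge\sqrt p/C$, and the ratios $\sqrt p/s$, $M/s$, $s/m$ and $m/p$ are polynomially small.

**Proof of Proposition 1** Under $\mathcal H_0$, averaged over the design, $Q_1\sim\chi^2_p$ and $Q_2\sim\chi^2_{p-m+1}$. Since $\sqrt p=o(m)$, Markov's inequality shows that both conditional critical values exceed $p-2m$ with probability tending to one.

Let $\mathbf X_S$ consist of the first $s$ columns, and let $\mathbf U$ be an orthonormal basis of their span. Then $\mathbf U^\top\mathbf X_{S^c}$ is an $s\times(p-s)$ standard Gaussian matrix. The eigenvalues of its $s\times s$ Gram matrix, centred by $p-s$ and divided by $2\sqrt{s(p-s)}$, follow the semicircle law on $[-1,1]$ in the limit (Bai and Yin, 1988). Also $\|\mathbf X_S\|^2\le4m$ with probability tending to one.

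Since $\sqrt{sp}/m\to\infty$, with probability tending to one some unit vector $\mathbf u$ in the span satisfies
$$\mathbf u^\top\mathbf X\mathbf X^\top\mathbf u\le4m+p-\sqrt{s(p-s)}<p-2m.$$
Along this direction, $\mathbf v\to\mathbf u$ as $\mathrm{SNR}\to\infty$. As $Q_2\le Q_1$, both powers tend to $0$. ∎

**Proof of Theorem 2** Put $\mathbf e=\sqrt\phi\,\tilde{\mathbf U}_a^\top\boldsymbol\epsilon$. Then
$$\mathrm E\,\mathbf e\mathbf e^\top=\mathbf I_m,\qquad\|\mathbf e\|^2/m\xrightarrow{P}1. \tag{6}$$
Indeed, the off-diagonal part of $\phi\boldsymbol\epsilon^\top\tilde{\mathbf P}_a\boldsymbol\epsilon$ has mean $0$ and variance at most $2m$. The diagonal part, divided by $m$, is a weighted average of the $\phi\epsilon_i^2$ with weights at most $1/m$. It tends to $1$ by truncation.

Let $\mathbf v,\mathbf v'$ come from independent error vectors under $\mathcal H_0$. By (6), $\mathbf v^\top\mathbf v'\to0$ in probability. Given $\mathbf v,\mathbf v'$, the pair $(T_k(\mathbf v),T_k(\mathbf v'))$ is a normalized sum of $p$ iid centred vectors. These have unit variances, covariance $(\mathbf v^\top\mathbf v')^{2k}$ and bounded third absolute moments. The pair therefore converges to a standard bivariate normal vector. Hence the first two moments of $\Pr_{\boldsymbol\theta}(T_k\le x)$ over the design converge to $\Phi(x)$ and $\Phi(x)^2$. ∎

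The next lemma is a consequence of the entropy form of the Brascamp–Lieb inequality. The argument follows Carlen and Cordero-Erausquin (2009).

**Lemma 1** *Let $\mathbf G$ be an $m\times p$ standard Gaussian matrix and $\mathbf z\sim\mathcal N(0,\mathbf I_p)$. Let $\nu$ be a measure of mass at most one, and let $\mathbf w(e)$ be unit vectors with $\int\mathbf w\mathbf w^\top d\nu\preceq\kappa\mathbf I_m$. For measurable $f$ with values in $[0,1]$ and $t>0$,*
$$\Pr\Big[\int\{\mathrm Ef(e,\mathbf z)-f(e,\mathbf G^\top\mathbf w(e))\}\,\nu(de)\ge t\Big]\le e^{-2t^2/\kappa}.$$

*Proof* For a law $Q$ of $\mathbf G$, let $Q_{\mathbf w}$ be the law of $\mathbf G^\top\mathbf w$. Write $\mathrm{KL}$ and $I$ for entropy and Fisher information relative to the standard Gaussian law. If $Q$ has smooth relative density $h$, Jensen's inequality gives $I(Q_{\mathbf w})\le\mathrm E_Q\|(\nabla\log h)^\top\mathbf w\|^2$. Hence $\int I(Q_{\mathbf w})d\nu\le\kappa I(Q)$.

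The Ornstein–Uhlenbeck flow commutes with these projections, and the time integral of $I$ along it is $\mathrm{KL}$. Thus $\int\mathrm{KL}(Q_{\mathbf w})d\nu\le\kappa\,\mathrm{KL}(Q)$. Take for $Q$ the Gaussian law conditioned on the event $A$ in the statement. Pinsker's and Jensen's inequalities give
$$2t^2\le\int\mathrm{KL}(Q_{\mathbf w})\,d\nu\le\kappa\log\{1/\Pr(A)\}.\qquad∎$$

**Proof of Theorem 3** Write $H=H_{2k}$ and $d_p=\sqrt{(2k)!\,p}$. An alternative determines an $s$-sparse unit vector $\boldsymbol\beta=\boldsymbol\beta_b/\|\boldsymbol\beta_b\|$ and $\omega=\mathrm{SNR}^{-1/2}\in(0,M^{-1/2}]$. In these terms,
$$\mathbf v=\frac{\mathbf u+\omega\mathbf e}{\|\mathbf u+\omega\mathbf e\|},\qquad\mathbf u=\frac{\mathbf X\boldsymbol\beta}{\|\mathbf X\boldsymbol\beta\|}.$$
In Steps 1–3, $(\boldsymbol\beta,\omega)$ is nonrandom and all estimates are uniform in it. Call an event *overwhelming* if it fails with probability $O(\exp(-s\ell^{5/4}))$.

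*Step 1: the scores of the signal.* Let $\mathbf g=\mathbf X^\top\mathbf u$, and let $S$ be a set of $s$ indices containing the support of $\boldsymbol\beta$. The events $\|\mathbf X\|\le3\sqrt p$ and $\|\mathbf X\boldsymbol\beta\|^2\ge(1-1/\ell)m$ are overwhelming. On them $\|\mathbf g\|^2\le9p$. Moreover $\|\mathbf g_S\|\ge\boldsymbol\beta^\top\mathbf g=\|\mathbf X\boldsymbol\beta\|$, so Hölder's inequality gives
$$\sum_{j\in S}g_j^{2k}\ge(1-o(1))\frac{m^k}{s^{k-1}}.$$
The condition $s\le s_k/\ell^2$ implies $m^k/s^{k-1}\ge\ell\sqrt{ps}$.

For $j\notin S$, the $g_j$ are iid $\mathcal N(0,1)$. The variables $H(g_j)1\{|g_j|\le\ell\}$ are bounded below by a constant, and have bounded second moments and mean $o(1/p)$. Apply Chernoff's bound with $e^{-y}\le1-y+y^2/2$ for $y\ge0$. It shows that their sum is below $-\ell^{3/4}\sqrt{ps}$ with probability at most $\exp(-s\ell^{3/2}/C)$.

Let $J=S\cup\{j:|g_j|>\ell\}$ and $B=\sum_{j\in J}g_j^{2k}$. For every $\varepsilon>0$ we have $H(y)\ge(1-\varepsilon)y^{2k}-C_\varepsilon$, and $H(y)=(1+o(1))y^{2k}$ for $|y|>\ell$. The following event is therefore overwhelming:
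$$\|\mathbf g\|^2\le9p,\qquad\sum_jH(g_j)\ge(1-o(1))B,\qquad B\ge(1-o(1))\frac{m^k}{s^{k-1}}. \tag{7}$$

*Step 2: adding noise.* Fix $\mathbf g$ satisfying (7), and $r\in(0,1]$ with $r^2\ge(1-o(1))M/m$. Put $\bar r=\sqrt{1-r^2}$ and $\tilde{\mathbf z}=(\mathbf I-\boldsymbol\beta\boldsymbol\beta^\top)\mathbf z$. We claim that, uniformly,
$$\Pr\Big\{\sum_jH(rg_j+\bar r\tilde z_j)>xd_p\Big\}\ge\Phi(c^k-x)-o(1). \tag{8}$$

Let $U=s+r^2p+\sum_j(rg_j)^{4k-2}$. Replacing $\tilde{\mathbf z}$ by $\mathbf z$ changes the sum in $L^1$ by at most
$$C\sum_{j\in S}|\beta_j|(1+|rg_j|^{2k-1})\le C\sqrt U.$$
Next use the addition formula
$$H(rg+\bar rz)=\sum_{i=0}^{2k}\binom{2k}{i}r^i\bar r^{2k-i}H_i(g)H_{2k-i}(z).$$
Summed over $j$, the terms with $0<i<2k$ are centred with variance at most $CU$. The same holds for $(1-\bar r^{2k})\sum_jH(z_j)$. Hence
$$\sum_jH(rg_j+\bar r\tilde z_j)=r^{2k}\sum_jH(g_j)+\sum_jH(z_j)+O_{L^1}(\sqrt U).$$

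Put $B_r=r^{2k}B$, so that $B_r\ge(1-o(1))c^kd_p$. By (7) and the central limit theorem, (8) follows once $U=o(B_r^2)$. We have $s=o(p)$ and $\sum_{j\in J}(rg_j)^{4k-2}\le B_r^{2-1/k}$. The rest of $U$ is at most $2pr^2\ell^{4k-2}$. If $r\le\ell^{-2k}$, this is $o(p)$. Otherwise $B_r^2\ge\ell^{-8k^2}ps$, and it is again $o(B_r^2)$. This proves (8).

*Step 3: fixing the design.* Given $(\mathbf u,\mathbf g)$, the matrix $\mathbf X$ has the law of
$$\mathbf u\mathbf g^\top+(\mathbf I-\mathbf u\mathbf u^\top)\mathbf G(\mathbf I-\boldsymbol\beta\boldsymbol\beta^\top).$$
For $\delta_m\to0$ slowly enough, (6) shows that
$$\mathcal A_{\mathbf u}=\big\{\mathbf e:\ |\|\mathbf e\|^2/m-1|\le\delta_m,\ |\mathbf u^\top\mathbf e|\le M^{1/4}\big\}$$
has probability $1-o(1)$, uniformly in $\mathbf u$.

Let $\mathbf w$ be the direction of $\mathbf e^\perp=\mathbf e-\mathbf u\mathbf u^\top\mathbf e$. On $\mathcal A_{\mathbf u}$ we have $\mathbf v=r\mathbf u+\bar r\mathbf w$, where
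$$\frac{r^2}{\bar r^2}=\frac{(\omega^{-1}+\mathbf u^\top\mathbf e)^2}{\|\mathbf e^\perp\|^2}\ge(1-o(1))\frac Mm,\qquad\mathbf X^\top\mathbf v=r\mathbf g+\bar r(\mathbf I-\boldsymbol\beta\boldsymbol\beta^\top)\mathbf G^\top\mathbf w.$$
Let $\nu$ be the law of $\mathbf e$ restricted to $\mathcal A_{\mathbf u}$. By (6), $\int\mathbf w\mathbf w^\top d\nu\preceq(2/m)\mathbf I$. Apply Lemma 1 with $t=1/\ell$ to the indicator of the event in (8). Together with Step 1, this shows that the following event is overwhelming:
$$\Pr\nolimits_{\mathbf e}(T_k>x,\ \mathbf e\in\mathcal A_{\mathbf u})\ge\Phi(c^k-x)-o(1). \tag{9}$$

*Step 4: all alternatives.* The pairs $(\boldsymbol\beta,\omega)$ have a net of mesh $m^{-2k-3}$ and size $\exp(O(s\ell))$. With probability tending to one, (9) and the events of Step 1 hold at every point of the net.

Suppose this is so, and take $\mathbf e\in\mathcal A_{\mathbf u}$ at a net point. Then $\|\mathbf u+\omega\mathbf e\|\ge1/2$, so moving within one mesh changes $\mathbf v$ by at most $Cm^{-2k-2}$. The Lipschitz constant of $T_k$ on the unit ball is at most $Cp^{k+1/2}\le Cm^{2k+1}$. Thus $T_k$ changes by $o(1)$. Applying (9) at $x+\varepsilon$ and letting $\varepsilon\downarrow0$ proves the theorem. ∎

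**Construction of the prior.** From now on, the conditions of Theorem 1 hold. Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^m$. The vectors $x_j=\mathbf x_j/\|\mathbf x_j\|$ are iid with law $\sigma$.

Let $K_d(x^\top u)$ be the reproducing kernel of the spherical harmonics of degree $d$ in $L^2(\sigma)$. We use three standard identities (Atkinson and Han, 2012, Chapter 2):
$$\int K_d(x^\top u)K_{d'}(x^\top u')\,\sigma(dx)=1\{d=d'\}K_d(u^\top u'),\qquad\sum_{d\ge0}b^dK_d(x^\top u)=\frac{1-b^2}{\|u-bx\|^m},$$
$$K_d(t)=K_d(1)\,\mathrm E\big(t+\mathrm i\sqrt{1-t^2}\,W\big)^d,\qquad K_d(1)\le\binom{m+d-1}{d}. \tag{10}$$
Here $|b|<1$, and $W$ is a coordinate of a uniform unit vector in $\mathbb R^{m-1}$. In particular,
$$|K_{2i}(t)|\le C_im^i(1+mt^2)^i. \tag{11}$$

For unit vectors $x,u$, $0<b<1/2$ and $\varsigma=\pm1$, put
$$\chi=x^\top u,\qquad h=\{1-b^2(1-\chi^2)\}^{1/2},\qquad\tau_\varsigma=h-\varsigma b\chi.$$
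The jump kernel $J_b^x(u,\cdot)$ gives probability $\tau_{-\varsigma}/(2h)$ to the unit vector
$$\tau_\varsigma u+\varsigma bx=hu+\varsigma b(x-\chi u).$$
Note that $\tau_+\tau_-=1-b^2$. Averaging over the sign gives
$$\mathrm E_\varsigma\,\varsigma=b\chi/h,\qquad\mathrm E_\varsigma\,\tau_\varsigma=(1-b^2)/h\le1-b^2/2. \tag{12}$$
The following lemma is a form of Malmheden's chord construction of harmonic measure; see Agranovsky et al. (2010).

**Lemma 2** *The measure $\sigma J_b^x$ has density $P_b(x^\top v)=\sum_{i\ge0}b^{2i}K_{2i}(x^\top v)$ with respect to $\sigma(dv)$.*

*Proof* For fixed $\varsigma$, the map $u\mapsto v$ is the inverse of radial projection from $\varsigma bx$. We have $\|v-\varsigma bx\|=\tau_\varsigma$ and $v^\top u=h$, so $\sigma(du)=h\tau_\varsigma^{1-m}\sigma(dv)$. Multiplying by $\tau_{-\varsigma}/(2h)$ gives the density $(1-b^2)/(2\|v-\varsigma bx\|^m)$. Summing over $\varsigma$ proves the claim. ∎

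For $j=1,\dots,p$, define
$$\pi=\Big(1-\frac1\ell\Big)\frac sp,\qquad\gamma_j=\frac1{\max(j-p\ell^{-1/8},\ p\ell^{-5/4})},\qquad b_j^2=\frac{\gamma_j}\pi,$$
and put $a_j=mb_j^2$, $\varepsilon_j=\pi a_j^{k-1}$ and $\eta=s\ell^{-3/2}$. Uniformly in $j$,
$$\frac1p\le\gamma_j\le\frac{\ell^{5/4}}p,\qquad\frac1s\le b_j^2\le\frac{2\ell^{5/4}}s,\qquad M\le\eta,\qquad\eta b_j^2\to0,\qquad\varepsilon_j^2=o(\gamma_j\eta). \tag{13}$$
To check the last relation for $k=1$, note that $\varepsilon_j^2/\gamma_j\le s^2/p$. For $k\ge2$, the left inequality in (4) gives
$$\varepsilon_j^2/\gamma_j\le s(2\ell^{5/4}s_{k-1}/s)^{2k-3}\le2s\ell^{-7/4}.$$
In particular, $\varepsilon_j$ is polynomially small. Also $a_j\ge1$ and $\pi\le\varepsilon_j$.

Set
$$R_j=\sum_{i=1}^{k-1}b_j^{2i}K_{2i},\qquad w_j=1-\pi-\pi R_j,\qquad\Gamma_j^x(u,\cdot)=w_j^+(x^\top u)\,\delta_u+\pi J_{b_j}^x(u,\cdot),$$
where $w^\pm$ denote positive and negative parts. By (11), $|\pi R_j(\chi)|\le C\varepsilon_j(1+m\chi^2)^{k-1}$. Hence, for every fixed integer $N\ge1$,
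$$w_j^-(\chi)\le|2\pi R_j(\chi)|^N\le C_N\varepsilon_j^N(1+m\chi^2)^{(k-1)N}. \tag{14}$$
It follows that, in $L^2(\sigma)$,
$$\|w_j^-\|_2\le p^{-2},\qquad\|w_j^+-1\|_2\le\|w_j-1\|_2\le C\varepsilon_j. \tag{15}$$

Write $\Gamma_j=\Gamma_j^{x_j}$. Starting from $u_0\sim\sigma$ and applying $\Gamma_1,\dots,\Gamma_p$ defines a finite positive measure $\mathbb Q_{\mathbf X}$ on paths. This measure does not depend on $c$.

Let $\varrho=M/m$. Under the reference law $\Pr_0$, the matrix $\mathbf X$ is standard Gaussian and $\mathbf y^*\sim\mathcal N(0,(1+\varrho)\mathbf I_m)$ is independent of it. Let $\Lambda(u)$ be the density of $\mathcal N(\sqrt Mu,\mathbf I_m)$ with respect to this law of $\mathbf y^*$. The mixture likelihood ratio is
$$L=\int\Lambda(u_p)\,d\mathbb Q_{\mathbf X}=\sigma\Gamma_1\cdots\Gamma_p\Lambda.$$
We bound $\mathrm E_0L^2$ by following two copies of the walk. Lemma 3 gives the contribution of one column as a function of the overlap $t=u^\top u'$. Lemma 4 controls the overlap.

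**Lemma 3** *Let $\rho_j^x$ be the density of $\sigma\Gamma_j^x$, and put $\Psi_j(t)=\int\rho_j^x(u)\rho_j^x(u')\sigma(dx)$. Uniformly in $j$, $\Psi_j(t)\le Ce^{3a_j|t|}$ for all $t$, and*
$$\Psi_j(t)\le1+\frac{c^{2k}+o(1)}p\qquad\text{if }a_j|t|\le(1+o(1))\frac Ms.$$

*Proof* Drop the index $j$. By Lemma 2, $\rho^x=\pi P_b+w+w^-$, and
$$\pi P_b+w=1+\pi\sum_{i\ge k}b^{2i}K_{2i}.$$
Apart from terms containing $w^-$, orthogonality gives $\Psi=1+\psi$ with $\psi(t)=\pi^2\sum_{i\ge k}b^{4i}K_{2i}(t)$.

By (15), the terms containing $w^-$ add up to
$$O(p^{-2})+2\pi\int P_b(x^\top u)w^-(x^\top u')\sigma(dx).$$
By Lemma 2, $P_b(x^\top u)\sigma(dx)$ is the law of $\tau\vartheta\pm bu$ with $\vartheta\sim\sigma$ and $0<\tau<2$. Under this law,
$$1+m(x^\top u')^2\le(1+2at^2)\{1+8m(\vartheta^\top u')^2\}.$$
Taking $N$ large in (14) shows that all terms containing $w^-$ are $O(p^{-2}e^{a|t|})$.

Taylor's theorem for $(1-y)^{-m}$ gives, for $0\le y<1$,
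$$\sum_{d\ge2k}\binom{m+d-1}dy^d\le\binom{m+2k-1}{2k}y^{2k}(1-y)^{-m-2k}.$$
Use this and (10) with $y=b^2(|t|+|W|)$. We obtain
$$|\psi(t)|\le(1+o(1))\frac{\pi^2}{(2k)!}\mathrm E\big(Y^{2k}e^{2Y}\big),\qquad Y=a(|t|+|W|).$$
The variable $aW$ is sub-Gaussian with scale $O(a/\sqrt m)=o(M/s)$, and $M/s\to0$. Both claims follow, since $\pi^2(M/s)^{2k}/(2k)!\le c^{2k}/p$. ∎

For a function $F$ of the overlap, define
$$\mathcal G_jF(t)=\int\sigma(dx)\iint F(v^\top v')\,\Gamma_j^x(u,dv)\,\Gamma_j^x(u',dv').$$
By rotation invariance, this depends only on $t=u^\top u'$.

**Lemma 4** *Let $F_\lambda(t)=\exp\{\lambda t+\eta t^2-\lambda^2/(2m)\}$. There is a polynomially small $\kappa_m$ such that, with $\mathcal E=\kappa_mM^2/m$,*
$$\mathcal G_jF_\lambda\le e^{\gamma_j\mathcal E}F_{(1-\gamma_j)\lambda}\qquad\text{for all }j\text{ and }0\le\lambda\le M.$$

*Proof* Drop the index $j$. Write $\mathcal R$ for any quantity bounded in absolute value by $o(1)\eta t^2+\kappa_mM^2/m$, uniformly in $j,\lambda,t$, with $\kappa_m$ polynomially small.

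Constants have this form, because $M^2/m\ge p/(Cm)$. So does $N_0=1+\eta^2b^2t^2$, by (13). So does $\zeta\lambda|t|$ for each $\zeta\in\{\varepsilon,b^2,\eta/m\}$, because $\zeta^2m/\eta$ is polynomially small and
$$2\zeta\lambda|t|\le\zeta\sqrt{m/\eta}\,(\eta t^2+\lambda^2/m).$$

Let $f(t)=\lambda t+\eta t^2$, $x\sim\sigma$, $\chi=x^\top u$ and $\chi'=x^\top u'$. Let $D$ be the increment of $f$ when only $u$ jumps, and $D^*$ the increment when both vectors jump. Then
$$\frac{\mathcal GF_\lambda(t)}{F_\lambda(t)}=\mathrm E\{(w^+(\chi)+\pi)(w^+(\chi')+\pi)\}+2\pi\,\mathrm E\{w^+(\chi')(e^D-1)\}+\pi^2\,\mathrm E(e^{D^*}-1). \tag{16}$$
In both cases the overlap changes by at most $Cb^2(1+\sqrt m|\chi|+\sqrt m|\chi'|)$. Also $|f'|\le3\eta$ on $[-1,1]$, and $\sqrt m\chi$ and $\sqrt m\chi'$ are sub-Gaussian. Hence $e^{|D|}$ and $e^{|D^*|}$ are bounded in $L^2$.

*First term.* By orthogonality, (11), (13) and (15), it equals
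$$1+\pi^2\sum_{i=1}^{k-1}b^{4i}K_{2i}(t)+O(p^{-2})=1+O\{\varepsilon^2(t^2+1/m)+p^{-2}\}=1+\gamma\mathcal R.$$

*Second term.* The new overlap is $ht+b\xi$, where $\xi=\varsigma(\chi'-t\chi)$. Given $\chi$, the variable $\xi$ is symmetric, and $\mathrm E\xi^2\le1/m$. We have
$$D=D_0+bf'(ht)\xi+\eta b^2\xi^2,\qquad D_0=(h-1)\lambda t+(h^2-1)\eta t^2.$$
Here $\mathrm E(h-1)=-b^2/2+O(b^4)$, $\mathrm E(h^2-1)=-b^2(1-1/m)$ and $|D_0|\le2\eta b^2|t|$. Terms odd in $\xi$ have mean zero. Therefore
$$\mathrm ED=b^2(-\lambda t/2-\eta t^2+\mathcal R),$$
$$\mathrm ED^2\le b^2(\lambda+2\eta|t|)^2/m+Cb^2N_0=b^2(\lambda^2/m+\mathcal R).$$
Moreover $\|D\|_r^2\le C_rb^2(\lambda^2/m+N_0)$ for each fixed $r$. Since $b\lambda/\sqrt m$ is polynomially small and $b^2N_0\le2$, we get $\mathrm E|D|^3e^{|D|}\le C\|D\|_6^3=b^2\mathcal R$. Taylor's theorem now gives
$$2\pi\,\mathrm E(e^D-1)\le\gamma(-\lambda t-2\eta t^2+\lambda^2/m+\mathcal R).$$

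It remains to restore the weight. By (12),
$$\mathrm E_\varsigma D=D_0+b^2f'(ht)\chi(\chi'-t\chi)/h+\eta b^2\xi^2,$$
whose $L^2$ norm is at most $Cb^2(\lambda|t|+\eta t^2+1)$. By (15) and the Cauchy–Schwarz inequality,
$$|\mathrm E\{(w^+(\chi')-1)(e^D-1)\}|\le C\varepsilon\big(\|\mathrm E_\varsigma D\|_2+\|D\|_8^2\big)=b^2\mathcal R.$$
Here we also used that $e^{|D|}$ is bounded in $L^4$, for the same reason as above.

*Third term.* With primes marking the second copy, the overlap changes by
$$\Delta=(hh'-1)t+\varsigma bh'(\chi'-t\chi)+\varsigma'bh(\chi-t\chi')+\varsigma\varsigma'b^2(x-\chi u)^\top(x-\chi'u').$$
Given $x$, the signs are independent. Hence (12) gives $|\mathrm E\Delta|\le Cb^2(|t|+1/m)$, and $\|\Delta\|_r\le C_rb^2$. Since $D^*=f'(t)\Delta+\eta\Delta^2$,
$$\pi^2\,\mathrm E(e^{D^*}-1)\le\pi^2(\mathrm ED^*+C\|D^*\|_4^2)\le C\gamma(\pi\lambda|t|+\pi\eta t^2+1+\gamma\lambda^2)=\gamma\mathcal R.$$
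The last step uses that $\gamma m$ is polynomially small.

Insert the three bounds into (16). The term $-2\eta t^2$ absorbs $o(1)\eta t^2$, so
$$\mathcal GF_\lambda(t)\le F_\lambda(t)\exp\{\gamma(-\lambda t+\lambda^2/m+\mathcal E)\}=F_{(1-\gamma)\lambda}(t)\exp\{\gamma\mathcal E+\gamma^2\lambda^2/(2m)\}.$$
Enlarging $\kappa_m$ absorbs the last term. ∎

**Lemma 5** $\mathrm E_0L^2\le\exp(c^{2k})+o(1)$.

*Proof* Define
$$V_j(t)=\mathrm E_0\{(\Gamma_{j+1}\cdots\Gamma_p\Lambda)(u)\,(\Gamma_{j+1}\cdots\Gamma_p\Lambda)(u')\}\ge0.$$
Let $A_j=\langle V_j\rangle$, where $\langle\cdot\rangle$ averages over independent uniform $u,u'$. Then $A_0=\mathrm E_0L^2$. Since the columns are independent,
$$V_{j-1}=\mathcal G_jV_j,\qquad A_{j-1}=\langle\Psi_jV_j\rangle. \tag{17}$$

We first show that $A_p\le1+o(1)$. Represent the reference law as $\mathbf y^*=\boldsymbol\mu+\mathbf e$ with $\boldsymbol\mu\sim\mathcal N(0,\varrho\mathbf I_m)$ independent of $\mathbf e$. By Bayes' formula, $\sigma\Lambda$ is the ratio of the posterior to the prior density of $\|\boldsymbol\mu\|^2$ at $M$. Given $\mathbf y^*$, the variable $(1+\varrho)\|\boldsymbol\mu\|^2/\varrho$ is the sum of a $\chi^2_{m-1}$ variable and an independent one. Writing $f_m$ for the $\chi^2_m$ density, we get
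$$\sigma\Lambda\le(1+\varrho)\sup f_{m-1}/f_m(m)=1+o(1).$$
As $\mathrm E_0\sigma\Lambda=1$, the bound on $A_p$ follows.

A Gaussian integral gives $V_p(t)=C_0e^{\lambda_pt}$, where $\lambda_p=M(1+\varrho)/(1+2\varrho)$ and
$$\log C_0=m\Big\{\log(1+\varrho)-\tfrac12\log(1+2\varrho)-\frac{\varrho^2}{1+2\varrho}\Big\}=-\frac{\lambda_p^2}{2m}+O\Big(\varrho\frac{M^2}m\Big).$$
Put $\lambda_{j-1}=(1-\gamma_j)\lambda_j$. Since $\sum_j\gamma_j\le\ell^{5/4}$, Lemma 4 yields, after enlarging $\kappa_m$,
$$V_j\le e^{\ell^2\mathcal E}F_{\lambda_j}. \tag{18}$$

Since $\gamma_{j-1}^{-1}\ge\gamma_j^{-1}-1$, the sequence $\lambda_j\gamma_j$ is nondecreasing. Thus $\lambda_jb_j^2\le M\gamma_p/\pi=(1+o(1))M/s$. Let $t_j=(\lambda_j+M/\ell^2)/m$. By (13), $a_jt_j\le(1+o(1))M/s$, so the second bound of Lemma 3 applies for $|t|\le t_j$.

For $|t|>t_j$, put $d=|t-\lambda_j/m|$. Then $d\ge M/(m\ell^2)$ and $|t|\le2\ell^2d$. Since $\eta\ell^4=o(m)$ and $a_j\ell^4=o(M)$, we have $3a_j|t|+\eta t^2=o(md^2)$. The overlap has density at most $C\sqrt m\,e^{-mt^2/2}$. Lemma 3 and (18) therefore give
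$$\langle\Psi_jV_j1\{|t|>t_j\}\rangle\le C\sqrt m\exp\Big(\ell^2\mathcal E-\frac{M^2}{4m\ell^4}\Big)=o(1/p).$$
By (17), uniformly in $j$,
$$A_{j-1}\le\Big(1+\frac{c^{2k}+o(1)}p\Big)A_j+o(1/p).$$
Iterating from $j=p$ to $j=1$ proves the lemma. ∎

**Proof of Theorem 1** *Step 1: removing $\boldsymbol\beta_a$.* Given a level $\alpha$ test $\varphi$, put $\bar\varphi(\mathbf y^*)=\mathrm E\,\varphi(\tilde{\mathbf U}_a\mathbf y^*+\boldsymbol\zeta)$ with $\boldsymbol\zeta\sim\mathcal N(0,(1+\varrho)(\mathbf I-\tilde{\mathbf P}_a))$. Then $\mathrm E_0(\bar\varphi\mid\mathbf X)\le\alpha$. At $\phi=1$, the power of $\bar\varphi$ is an average of the power of $\varphi$ over a normal distribution for $\boldsymbol\beta_a$. It thus suffices to bound the worst power of $\bar\varphi$ over alternatives with $\phi=1$.

*Step 2: the prior lives on the alternative.* Average over the columns in order. At each step, whatever the past, jumping has weight $\pi$ and staying has weight $1-\pi+O(p^{-2})$. Hence the total mass $\mathrm E_0(L\mid\mathbf X)$ of $\mathbb Q_{\mathbf X}$ has mean $1+o(1)$. This mass does not depend on $c$. Lemma 5 with $c\downarrow0$ therefore shows that it tends to $1$ in $L^2$.

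The paths with more than $s$ jumps have mean mass at most $(1+o(1))\Pr\{\mathrm{Bin}(p,\pi)>s\}=o(1)$. On every path, $u_p=\tau u_0+\mathbf X\boldsymbol\beta$, where $\boldsymbol\beta$ is supported on the jump times and $\tau$ is the product of the factors $\tau_\varsigma$. By (12),
$$\mathrm E\int\tau\,d\mathbb Q_{\mathbf X}\le\prod_j(1-\gamma_j/2+p^{-2})\le2\exp(-\ell^{9/8}/3).$$
So the paths with at most $s$ jumps and $\tau\le m^{-2}$ have mass $1+o_P(1)$.

On these paths, $\mathcal N(\sqrt Mu_p,\mathbf I_m)$ is within total variation $1/m$ of the law of $\mathbf y^*$ under an $s$-sparse alternative with $\mathrm{SNR}=M$. Hence, uniformly over functions $f(\mathbf X,\mathbf y^*)\in[0,1]$,
$$\inf_{\boldsymbol\theta\in\Theta(s,M),\ \phi=1}\mathrm E_{\boldsymbol\theta}f\le\mathrm E_0(fL\mid\mathbf X)+o_P(1). \tag{19}$$

*Step 3: identifying $L$.* Let $\mu=c^k$, $Z\sim\mathcal N(0,1)$, $g(x)=e^{\mu x-\mu^2/2}$ and $g_B=\min(g,B)$. The function $g_B$ is bounded, continuous and nondecreasing. Theorem 3, (19) and Fatou's lemma give
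$$\liminf\mathrm E_0\{g_B(T_k)L\}\ge\mathrm E\,g_B(Z+\mu)=\mathrm E\,g_B(Z)g(Z)\ge\mathrm E\,g_B(Z)^2.$$
By Theorem 2, $\mathrm E_0\,g_B(T_k)^2\to\mathrm E\,g_B(Z)^2$. With Lemma 5, this yields
$$\limsup\mathrm E_0\{L-g_B(T_k)\}^2\le e^{\mu^2}-\mathrm E\,g_B(Z)^2, \tag{20}$$
and the right side tends to $0$ as $B\to\infty$.

Put $t_\alpha=g(\Phi^{-1}(1-\alpha))$. For every $\bar\varphi$ as in Step 1,
$$\mathrm E_0(\bar\varphi L\mid\mathbf X)\le\alpha t_\alpha+\mathrm E_0\{(g_B(T_k)-t_\alpha)^+\mid\mathbf X\}+\mathrm E_0\{|L-g_B(T_k)|\mid\mathbf X\}.$$
By Theorem 2, the first two terms add up to at most
$$\alpha t_\alpha+\mathrm E(g(Z)-t_\alpha)^++o_P(1)=\Phi(\Phi^{-1}(\alpha)+\mu)+o_P(1).$$
By (20), the mean of the last term is asymptotically as small as we wish when $B$ is large. The theorem now follows from (19). ∎

**Proof of Theorem 4 and Corollary 1** By Theorem 2, $\hat c_\alpha\to\Phi^{-1}(1-\alpha)$ in probability. By Theorem 3, the level $\alpha$ test $T_k>\hat c_\alpha$ then attains the bound of Theorem 1. This proves Theorem 4.

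Since $\Pi(s,M)$ is nondecreasing in $M$, the limit of $M^*/M_k$ follows. Finally, the integer $k$ in (5) satisfies
$$2(k-1)(1-\kappa_s)<\kappa_p-\kappa_s<2k(1-\kappa_s).$$
Thus Assumption 2 and (4) hold, and (5) follows from (3). ∎
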